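# Spherical Determinant Loss: Invariant to Class Imbalance and Class-Conditional Noise, Strictly Proper under a Class-Mean Read-Out

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-entropy recovers class probabilities, but the network it selects changes when the labels are noisy or imbalanced. The determinant loss of Xu et al. is unaffected by such corruption, but does not recover probabilities. We show that one loss can have both properties. The *spherical determinant loss* (SphDet) normalizes the $K$ outputs of a network in Euclidean norm and maximizes the volume spanned by their class means. Its population ranking of networks is unchanged by any class imbalance and any class-conditional noise matrix with positive determinant. If the class-conditional distributions are linearly independent, every population minimizer yields the exact posterior through inner products with the class means. We prove that these two properties can coexist if and only if the loss couples at least $K$ examples.

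Under the same independence condition, a network with log-determinant regret $r$ and $n$ clean examples give the clean posterior with expected $\ell_1$ error at most $7\sqrt{Kr}+3K/\sqrt n$, for every invertible corruption. Thus corruption does not amplify approximation error at the population level. For $K\ge3$ it can do so without bound under every strictly proper pointwise loss with finite Bayes risk, and under population Generative Cross-Entropy. We also give a finite-sample training bound for finite model classes.

## 1 Introduction

When reliable labels are scarce, the labels that can be collected in quantity are often of poor quality. Some classes are under-represented, and annotators confuse others at unknown rates. A classifier trained by cross-entropy (CE) spends its capacity on the distinctions that are prominent in the corrupted labels. Information that it discards at this stage cannot be restored by recalibrating on a small clean sample.

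Generative classifiers have two structural advantages here. Their fit of the class-conditional distributions does not involve the class prior, and their class parameters are often averages that converge quickly [2]. Zhan, Zhou and Shen [1] asked whether the generative principle can be carried by the loss alone, on an ordinary discriminative network. They proposed Generative Cross-Entropy (GenCE), which couples the examples in a batch, and proved that it is strictly proper under a completeness condition. That theorem gives GenCE a guarantee that CE already has. It leaves open what coupling can achieve that a pointwise loss cannot. We study the following version of the problem:

> *Can a loss recover the full posterior while selecting, from every model class, a network that depends on neither the class proportions nor the label noise?*

It can, exactly when the batch size is at least the number of classes. We start from the determinant objective of Kong [3] and Xu et al. [4], which has the required invariance but is known not to recover the posterior [5]. We replace the softmax by Euclidean normalization. The optimal network then becomes a classical object from Banach space theory, the Lewis basis [6] of the span of the class-conditional distributions. Imbalance and invertible noise leave this span unchanged. In the Lewis basis, the density of each class is a linear function of the network output, and its coefficient vector is the class mean.

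**Contributions.** The guarantees below assume completeness, meaning that the class-conditional distributions are linearly independent.

- We prove that invariance to noise and imbalance is compatible with strict properness, through a read-out, if and only if the batch size is at least $K$ (Theorem 1).
- We bound the posterior error in terms of the regret and the number of clean examples. The constants do not depend on the corruption, the class priors or the size of the network (Theorem 2).
- We show that invertible corruption does not amplify the approximation error of SphDet (Theorem 3), and we give a training bound for finite model classes (Theorem 4).
- For $K\ge3$, we show that the amplification is unbounded for strictly proper pointwise losses with finite Bayes risk, and for population GenCE (Theorem 5).

## 2 Related Work

Our results draw on robust losses, on classifiers that are corrected after training, and on proper scoring rules and the geometry of $L_1$.

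**Losses that tolerate corrupted labels.** Symmetric pointwise losses tolerate uniform noise [8, 9]. For two classes, the balanced error and the AUC are unaffected, up to an affine change, when the class-conditional distributions are mixed [10]. The general mixing model is studied in [11].

The closest work is the determinant mutual information (DMI) of Kong [3] and the training loss built from it by Xu et al. [4]. The determinant objective, its invariance and its unbiased estimation come from these papers. Chen et al. [12] characterize a Gram determinant by a related invariance. Olmin and Lindsten [5] showed that the minimizers of DMI and of symmetric losses do not in general recover the posterior. Our contribution is the normalization and read-out that remove this defect, together with the resulting guarantees and lower bounds.

**Correcting a trained classifier.** Loss correction uses a known or estimated noise matrix [13], possibly obtained from trusted examples [14]. Logit adjustment uses the class priors [15]. Nearest-class-mean classifiers on learned features are effective under imbalance [16]. The modal decompositions of [17] also express a posterior through class means of features, but they whiten the features under the input marginal, which changes with the prior.

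**Proper losses and Lewis bases.** Euclidean normalization appears in the spherical scoring rule [18], and composite losses allow a link between outputs and probabilities [19]. Proper losses that couple examples are studied in [1, 20]. The existence statement in Lemma 1 and its proof by maximizing a determinant are due to Lewis [6]. The domination property in that lemma is standard in the theory of Lewis weights [7]. We include the short proofs.

## 3 Methodology

### 3.1 Problem Formulation

Let $K\ge2$, and let $P$ be the law of an input $X$ and a label $Y\in[K]$. The input space is any measurable space, possibly finite. Write $q(x)\in\Delta^{K-1}$ for the posterior, $\pi_k$ for the class priors and $P_k$ for the class-conditional laws. Vectors are columns, $e_k$ is the $k$-th basis vector, and $\|\cdot\|$ is the Euclidean norm.

The law $P$ is described by the vector measure
$$\mu(dx)=q(x)P_X(dx),\qquad \mu_k=\pi_kP_k .$$
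We call $P$ *complete* if
$$\gamma(P):=\min_{\|\alpha\|=1}\mathbb E\,|\langle\alpha,q(X)\rangle|>0 ,$$
that is, if $\mu_1,\dots,\mu_K$ are linearly independent. This is the almost-sure form of the condition in [1].

A law $P'$ is a *relabeling* of $P$, written $P'=TP$, if $\mu'=T\mu$ for a real $K\times K$ matrix $T$. The main cases are the following.

- Class-conditional noise has $T_{jk}=\Pr(\text{observed label }j\mid\text{true label }k)$. If every $T_{kk}>1/2$, then $\det T>0$.
- A change of class priors has $T$ positive and diagonal.
- Products of such matrices combine the two.

If $T$ is invertible, then $P$ is also a relabeling of $P'$, and one is complete exactly when the other is. We measure a forecast $p$ by
$$\operatorname{err}_P(p)=\mathbb E_P\|p(X)-q(X)\|_1\le2 .$$

### 3.2 The Determinant as an Invariant Objective

For a bounded map $u$ from inputs to $\mathbb R^K$, define
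$$M_P(u)=\mathbb E_P\big[u(X)e_Y^\top\big]=\int u\,d\mu^\top .$$
Column $k$ of this matrix is $\pi_km_k$, where $m_k=\mathbb E[u(X)\mid Y=k]$ is the class mean. Since $M_{TP}(u)=M_P(u)T^\top$,
$$\det M_{TP}(u)=\det T\cdot\det M_P(u).\tag{1}$$

The DMI loss maximizes $|\det M_P(u)|$ over outputs in the simplex, and this constraint is what loses the posterior. For $K=2$ the determinant is then $\operatorname{Cov}(u_1(X),q_1(X))$. It is maximized by the hard decision $u_1=\mathbf 1\{q_1>\pi_1\}$, from which $q$ cannot in general be reconstructed.

### 3.3 The Spherical Determinant Loss

For SphDet, a *network* is a measurable map $u$ into the Euclidean unit ball of $\mathbb R^K$. In practice $u=z/\|z\|$, where $z$ is the usual vector of logits. On a batch of size $B\ge K$, define
$$\mathcal L_{\rm SphDet}=-\frac{1}{B(B-1)\cdots(B-K+1)}\,\det\Big(\sum_{i=1}^Bu(x_i)e_{y_i}^\top\Big).\tag{2}$$

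Expanding the determinant in its columns gives
$$\sum_{i_1,\dots,i_K}\det\big(u(x_{i_1})\mathbf 1\{y_{i_1}=1\},\dots,u(x_{i_K})\mathbf 1\{y_{i_K}=K\}\big).$$
Terms with a repeated index vanish, because an example has only one label. For an i.i.d. batch, every other term has independent columns and expectation $\det M_P(u)$. Hence, at every batch size $B\ge K$,
$$\mathbb E_P\,\mathcal L_{\rm SphDet}=-\det M_P(u).\tag{3}$$

Probabilities are obtained from the *class-mean read-out*
$$p_{u,P}(k\mid x)\ \propto\ \big[M_P(u)^\top u(x)\big]_k^+=\pi_k\langle m_k,u(x)\rangle^+,\tag{4}$$
where $a^+=\max(a,0)$. If all scores vanish, we use the uniform distribution. Given $n$ examples from $P$, the *empirical read-out* $\hat p_u$ replaces $M_P(u)$ by its sample average. Both read-outs are unchanged when $u$ is multiplied by an orthogonal matrix.

**Practical considerations.** The loss costs $O(BK+K^3)$ operations per batch. It vanishes on a batch that misses a class, so class-stratified batches are natural. With independent draws and a fixed positive number of examples per class, the same expansion gives a positive multiple of (3).

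**In what sense is it generative?** The proof of Theorem 1 shows that, for complete $P$, an optimal network satisfies
$$P_k(dx)=\langle m_k,u(x)\rangle\,\nu(dx),\qquad k\in[K],$$
for a single measure $\nu$. This is an exact model of the class-conditional laws, with the class means as parameters. Formula (4) is Bayes' rule for this model. The measure $\nu$ cancels and never has to be estimated.

## 4 Theoretical Analysis

We first determine when invariance and strict properness can coexist. We then make the guarantee quantitative.

### 4.1 Invariance and strict properness

**Definition 1 (Batch loss).** A loss of batch size $B$ with output set $\mathcal Z$ is a function $L:\mathcal Z^B\times[K]^B\to\mathbb R$. The risk $R_P(u)$ of a $\mathcal Z$-valued network is the expectation of $L$ on the outputs and labels of $B$ independent examples from $P$. Pointwise losses have $B=1$.

**Definition 2 (Invariance).** A batch loss is *invariant* if, for every complete $P$, every relabeling $TP$ with $\det T>0$, and all networks $u,u'$,
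$$R_P(u)\le R_P(u')\iff R_{TP}(u)\le R_{TP}(u').$$
It is *prior-invariant* if this holds for positive diagonal $T$.

An invariant loss has the same minimizers on clean and corrupted data, in every model class. The output of a minimizer cannot equal both posteriors. The link from outputs to probabilities must therefore be allowed to depend on the labels.

**Definition 3 (Strictly proper with a read-out).** A *read-out* is a rule that produces a forecast at $x$ from $u(x)$ and the joint law of $(u(X),Y)$. A batch loss is *strictly proper with a read-out* if, for every complete $P$, the risk has a minimizer among all networks and the read-out of every minimizer equals $q$ almost surely.

We can now state the main result.

**Theorem 1 (Invariance and strict properness).**

1. For every $B\ge K$, SphDet is invariant and is strictly proper with the class-mean read-out. For complete $P$, its minimizer is almost surely unique up to a rotation.
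2. For $B<K$, no prior-invariant batch loss is strictly proper with any read-out, whatever its output set.

*Proof.* See Appendix A.2.

### 4.2 From regret to probabilities

For complete $P$, define the *regret* of a network by
$$r(u)=\log\frac{\sup_{u'}|\det M_P(u')|}{|\det M_P(u)|}\in[0,\infty],$$
where the supremum is over all networks. By (1), the regret is the same under every invertible relabeling of $P$.

**Theorem 2 (Uniform posterior recovery).** Let $P$ be complete, let $u$ be any network, and let $P'$ be any relabeling of $P$. Then
$$\operatorname{err}_{P'}(p_{u,P'})\le7\sqrt{K\,r(u)} .$$
The empirical read-out from $n$ independent examples of $P'$ satisfies
$$\mathbb E\operatorname{err}_{P'}(\hat p_u)\le7\sqrt{K\,r(u)}+\frac{3K}{\sqrt n}.$$

*Proof.* See Appendix A.3.

Take $P$ to be the corrupted law and $P'$ the clean one. Once a network of small regret has been found on corrupted labels, $9K^2/\varepsilon^2$ clean examples make the second term at most $\varepsilon$. No noise matrix is estimated or inverted. The bound also does not involve $\gamma$, so it stays valid arbitrarily close to incomplete distributions.

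The next result replaces the regret by the ordinary approximation error of the model class.

**Theorem 3 (No amplification of approximation error).** Let the clean law $P$ be complete, and let $f$ be a nowhere-zero $\mathbb R^K$-valued map with $\mathbb E_P\|f(X)-q(X)\|^2\le\varepsilon^2$. Suppose that a class $\mathcal F$ of networks contains $Wf/\|Wf\|$ for every invertible matrix $W$. If $u$ minimizes the SphDet risk over $\mathcal F$ under any invertible relabeling of $P$, then
$$\operatorname{err}_P(p_{u,P})\le\frac{18K^{3/2}}{\gamma(P)}\,\varepsilon .$$

*Proof.* See Appendix A.4.

The condition on $\mathcal F$ amounts to a free linear layer before the normalization. The constant depends only on the clean law.

### 4.3 Training on a finite sample

**Theorem 4 (Finite-sample guarantee).** Let the training law $P$ be complete, let $\mathcal F$ be a finite class of networks, and let $\delta\in(0,1)$. Given $N$ independent examples from $P$, let $\hat u$ maximize $|\det\sum_iu(x_i)e_{y_i}^\top|$ over $\mathcal F$. With probability at least $1-\delta$, for every relabeling $P'$ of $P$ and every $n$,
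$$\mathbb E\operatorname{err}_{P'}(\hat p_{\hat u})\le7\sqrt{K\min_{u\in\mathcal F}r(u)}+\frac{63K^{3/2}}{\gamma(P)}\sqrt{\frac{\log\big(2(|\mathcal F|+1)/\delta\big)}{N}}+\frac{3K}{\sqrt n}.$$
The expectation is over $n$ fresh examples from $P'$, used for the read-out.

*Proof.* See Appendix A.5.

**Implications for data efficiency.** The size of the model class and the severity of the corruption appear only in the middle term, which is reduced by collecting more corrupted labels. The number of clean labels needed depends on neither. Although $\det T$ can be exponentially small in $K$, the bound is polynomial in $K$ and $1/\gamma(P)$.

## 5 Worked Examples

### 5.1 Comparison with pointwise losses and GenCE

Let $K\ge3$ and $\varepsilon\in(0,1)$. Under the clean law $P$, the label $Y$ is uniform and $X=(Y,\omega)$, with $\omega$ independent and uniform on $[0,1]$. Consider two representations:
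$$\varphi_1(X)=\begin{cases}Y,&\omega>\varepsilon^2,\\0,&\omega\le\varepsilon^2,\end{cases}\qquad\qquad\varphi_2(X)=\lceil Y/2\rceil .$$
The first is nearly perfect, while the second merges the classes in pairs. For each loss, let $\mathcal F$ consist of all networks that are functions of $\varphi_1$ or functions of $\varphi_2$.

For $t\in(0,1/2]$, the noise $T_t$ keeps a label with probability $1/2+t$ and otherwise replaces it by the other member of its pair. When $K$ is odd, the last class is left unchanged. The observed labels are balanced, so adjusting a loss for class frequencies has no effect.

The *Bayes risk* of a pointwise loss $\ell$ is $H(a)=\inf_z\sum_ka_k\ell(z,k)$ for $a\in\Delta^{K-1}$. If $\ell$ is strictly proper and $H$ is finite, then $H$ is strictly concave [18]. This covers CE and the Brier loss.

**Theorem 5 (Separation).** In this example, take any pointwise loss with finite, strictly concave Bayes risk, or the population GenCE risk of [1]. For all sufficiently small $t>0$, every network whose risk under $T_tP$ is sufficiently close to the infimum over $\mathcal F$ has clean error at least $2/3$, under every read-out.

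In contrast, for every $t\in(0,1/2]$, every SphDet minimizer $u$ over $\mathcal F$ under $T_tP$ satisfies $\operatorname{err}_P(p_{u,P})\le18K^{5/2}\varepsilon$.

*Proof.* See Appendix A.6.

The failure occurs with unlimited training data and unlimited clean data for the read-out. It also occurs although every label is more likely to be right than wrong.

### 5.2 Tightness of the regret bound

Take $K$ equally likely inputs, with $x_k$ always labeled $k$. The network $x_k\mapsto e_k$ is optimal by Hadamard's inequality. Let $u(x_1)=e_1$ and $u(x_k)=e_k\cos\theta+e_1\sin\theta$ for $k\ge2$. As $\theta\to0$,
$$r(u)=-(K-1)\log\cos\theta\sim(K-1)\theta^2/2 .$$

Let $P'$ give prior $\theta$ to each class $k\ge2$. At $x_k$, classes $1$ and $k$ both have score $(1+o(1))\theta$, and the other scores are $O(\theta^3)$. Hence
$$\operatorname{err}_{P'}(p_{u,P'})\ge(1-o(1))(K-1)\theta=(1-o(1))\sqrt{2(K-1)\,r(u)} .$$
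The first bound of Theorem 2 is therefore sharp up to an absolute constant.

## 6 Conclusion

Coupling $K$ examples is necessary and sufficient for a loss to be exactly invariant to class imbalance and class-conditional noise of positive determinant, while still determining every complete posterior through a read-out. SphDet achieves this by splitting the classifier into a network that is unaffected by the corruption and a matrix of class means that absorbs it. The class means can be refitted from a number of clean examples that does not depend on the network.

**Limitations and future directions.** Our results are theoretical, and we do not claim an improvement over CE on clean, balanced data. The noise must be independent of the input given the true class. The read-out needs labels from the target law, since different clean laws can produce the same corrupted one. On incomplete distributions the risk (3) is identically zero. Theorem 4 concerns a global empirical optimizer, and we have not analyzed the variance or convergence of mini-batch gradient descent, which may matter when $K$ is large.

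## A Technical Appendices

We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Applying $\log s\le s-1$ to the singular values of a $K\times K$ matrix $G$ gives
$$\log|\det G|\le\|G\|_*-K.\tag{5}$$

### A.1 The Lewis position

**Lemma 1 (Lewis position).** Let $P$ be complete. There is an invertible matrix $C$ such that $v=Cq/\|Cq\|$ and $\nu=\|Cq\|\,P_X$ satisfy
$$\int vv^\top d\nu=I,\qquad\int d\nu=K,\qquad\|C\|_F\le K/\gamma(P).$$
For every relabeling $P'=TP$, the matrix $A=TC^{-1}$ satisfies $d\mu'=Av\,d\nu$. Its rows $a_k$ satisfy $\|a_k\|\le\pi'_k$, and $P'_X\le\nu$.

*Proof.* By completeness, $C\mapsto\mathbb E\|Cq(X)\|$ is a norm on matrices. The scale-invariant ratio $\det C/(\mathbb E\|Cq\|)^K$ therefore attains a positive maximum. Choose a maximizer with $\mathbb E\|Cq\|=K$.

For any matrix $S$, differentiate the logarithm of the ratio along $(I+tS)C$ at $t=0$. This is allowed because $\|Cq\|$ is bounded and bounded away from zero. We obtain $\operatorname{tr}S=\int v^\top Sv\,d\nu$ for all $S$, which is the first identity.

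If $c_j$ are the rows of $C$, Jensen's inequality gives
$$\gamma(P)\|C\|_F\le\big\|\big(\mathbb E|\langle c_j,q\rangle|\big)_{j}\big\|\le\mathbb E\|Cq\|=K .$$

Since $C\,d\mu=v\,d\nu$, we have $d\mu'_k=\langle a_k,v\rangle\,d\nu$. Thus $0\le\langle a_k,v\rangle\le\|a_k\|$ almost everywhere, and
$$\|a_k\|^2=\int\langle a_k,v\rangle^2d\nu\le\|a_k\|\int\langle a_k,v\rangle\,d\nu=\|a_k\|\,\pi'_k .$$
Finally, $dP'_X/d\nu=\sum_k\langle a_k,v\rangle\le\sum_k\|a_k\|\le1$. ∎

Write $\|h\|_\nu^2=\int\|h\|^2d\nu$. For a network $u$, put
$$\Gamma(u)=\int uv^\top d\nu,\qquad d(u)=K-\|\Gamma(u)\|_* .$$
By Lemma 1,
$$M_{P'}(u)=\Gamma(u)A^\top.\tag{6}$$

**Lemma 2 (Stability).** We have $r(u)=-\log|\det\Gamma(u)|$. There is an orthogonal matrix $O$ such that
$$\|\Gamma(Ou)-I\|_F^2\le\|Ou-v\|_\nu^2\le2d(u)\le2r(u).$$

*Proof.* By the singular value decomposition, choose $O$ with $\operatorname{tr}(O\Gamma(u))=\|\Gamma(u)\|_*$. This trace equals $\int\langle Ou,v\rangle\,d\nu$. Since $\|u\|\le1=\|v\|$,
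$$\|Ou-v\|_\nu^2\le2K-2\|\Gamma(u)\|_*=2d(u).$$
The coordinates of $v$ are orthonormal in $L^2(\nu)$, and $\Gamma(Ou)-I=\int(Ou-v)v^\top d\nu$. Bessel's inequality gives the first bound.

By (5), $\log|\det\Gamma(u)|\le-d(u)\le0$, while $\Gamma(v)=I$. So the supremum of $|\det\Gamma|$ is $1$. Equation (6) with $P'=P$ now gives the formula for $r$, and hence $d\le r$. ∎

We call $u$ *aligned* if Lemma 2 holds with $O=I$. Replacing $u$ by $Ou$ changes neither $r$, nor $d$, nor the read-outs, nor the absolute value of the empirical determinant.

### A.2 Proof of Theorem 1

**Part 1.** Invariance follows from (1) and (3).

By (6), the risk is $-\det\Gamma(u)\det A$ with $A=C^{-1}$. By Lemma 2 its minimum is $-|\det A|$, attained by $v$ or by a reflection of $v$. Every minimizer has $r(u)=0$, so $u=O^\top v$ almost surely for an orthogonal $O$. The sign of $\det O$ is fixed by that of $\det A$, so two minimizers differ by a rotation.

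The score vector of a minimizer is $M_P(u)^\top u=Av=q/\|Cq\|$. Its normalization is $q$.

**Part 2.** Let $L$ be prior-invariant, with $B<K$. We show that its risk ignores one of the classes.

*Expansion in the prior.* Let $\rho=(\rho_1,\dots,\rho_K)$ be finitely supported laws on $\mathcal Z$. A network whose output has law $\rho_k$ in class $k$ has risk
$$\Phi(\pi,\rho)=\sum_c\pi_1^{c_1}\cdots\pi_K^{c_K}\,\Phi_c(\rho),$$
where $c$ ranges over vectors of class counts with sum $B$. Each $\Phi_c$ is polynomial in $\rho$, and it does not depend on $\rho_k$ when $c_k=0$.

Any two such tuples $\rho,\rho'$ arise from two networks on one complete distribution. To see this, take $X=(Z,Z',Y)$ with $(Z,Z')\sim\rho_Y\otimes\rho'_Y$, and let the networks output $Z$ and $Z'$. By prior-invariance, the sign of $\Phi(\pi,\rho)-\Phi(\pi,\rho')$ is therefore the same for all positive priors $\pi$.

*A dominant term.* If every $\Phi_c$ is constant, the risk ignores all classes and we go to the last step. Otherwise take $\pi_k\propto t^{w_k}$ with $w_k=(B+1)^k$, so that the exponents $\langle c,w\rangle$ are distinct. Among the nonconstant terms, let $\Psi=\Phi_{c^*}$ have the smallest exponent. Letting $t\to0$ and using the previous step, we get
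$$\Psi(\rho)<\Psi(\rho')\ \Longrightarrow\ \Phi(\pi,\rho)<\Phi(\pi,\rho')\quad\text{for every positive }\pi.\tag{7}$$

*An ignored class.* Since $B<K$, there is a class $k$ with $c^*_k=0$. Let $\rho$ and $\rho'$ differ only in coordinate $k$. Choose $\xi$ with $\Psi(\xi)\ne\Psi(\rho)$, and put $\rho^s=(1-s)\rho+s\xi$ and $\rho'^s=(1-s)\rho'+s\xi$.

The function $g(s)=\Psi(\rho^s)=\Psi(\rho'^s)$ is a nonconstant polynomial. So $g(s)-g(0)$ has a fixed nonzero sign for small $s>0$. If that sign is positive, (7) gives
$$\Phi(\pi,\rho)<\Phi(\pi,\rho'^s),\qquad\Phi(\pi,\rho')<\Phi(\pi,\rho^s).$$
If it is negative, both inequalities are reversed. In either case, letting $s\to0$ gives $\Phi(\pi,\rho)=\Phi(\pi,\rho')$.

*Failure of strict properness.* Take $K$ equally likely inputs, with $x_j$ always labeled $j$. This law is complete. If the risk has a minimizer $u$, replace $u(x_k)$ by $u(x_j)$ for some $j\ne k$. The result is still a minimizer. Every read-out of it makes the same forecast at $x_j$ and $x_k$, although their posteriors differ. ∎

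### A.3 Proof of Theorem 2

We prove both bounds with $d=d(u)\le r(u)$ in place of $r(u)$. Errors are at most $2$, so we may assume $7\sqrt{Kd}<2$. Take $u$ aligned, and put $h=u-v$ and $D=\Gamma(u)-I$. Lemma 2 and $K\ge2$ give
$$\|D\|_F\le\|h\|_\nu\le\sqrt{2d}\le2/7 .$$

**Normalization.** Let $a\in\mathbb R^K$ be nonnegative, let $s\in\mathbb R^K$, and let $p$ be the forecast obtained from the scores $s$. Then $s^+=\|s^+\|_1\,p$, so
$$\big\|a-\|a\|_1p\big\|_1\le\|a-s^+\|_1+\big|\|s^+\|_1-\|a\|_1\big|\le2\|a-s\|_1 .$$
Apply this with $a=Av=d\mu'/d\nu$. Any score function $s$ then gives a forecast $p$ with
$$\operatorname{err}_{P'}(p)\le2\int\|s-Av\|_1\,d\nu.\tag{8}$$

**Population read-out.** By (6), $s=A\,\Gamma(u)^\top u$. Hence $s-Av=Aw$, where
$$w=h+D^\top v+D^\top h .$$
Since $\|D^\top v\|_\nu=\|D\|_F$, we have $\|w\|_\nu\le2\|h\|_\nu+\|h\|_\nu^2\le\frac{16}7\sqrt{2d}$. Also $\|Aw\|_1\le\sum_k\|a_k\|\|w\|\le\|w\|$ by Lemma 1. Inequality (8) and Cauchy–Schwarz give
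$$\operatorname{err}_{P'}(p_{u,P'})\le2\sqrt K\,\|w\|_\nu\le\tfrac{32\sqrt2}{7}\sqrt{Kd}\le7\sqrt{Kd}.$$

**Empirical read-out.** Let $b_k$ be the sampling error in column $k$ of $M_{P'}(u)$. Then $\mathbb E\|b_k\|^2\le\pi'_k/n$, so $\sum_k\mathbb E\|b_k\|\le\sqrt{K/n}$. The $k$-th score changes by $\langle b_k,u\rangle$, and
$$\int|\langle b_k,u\rangle|\,d\nu\le\sqrt K\big(\|\langle b_k,v\rangle\|_\nu+\|\langle b_k,h\rangle\|_\nu\big)\le\tfrac97\sqrt K\,\|b_k\| .$$
The right side of (8) therefore increases by at most $\frac{18}{7}K/\sqrt n\le3K/\sqrt n$ in expectation. ∎

### A.4 Proof of Theorem 3

Use Lemma 1 for the clean law $P$, and put $\beta=K\varepsilon/\gamma(P)$. The claimed bound is $18\sqrt K\beta$, so we may assume $\beta\le1/4$.

Let $u_0=Cf/\|Cf\|$ and $h=u_0-v$. Pointwise, $\|h\|\le2\|C(f-q)\|/\|Cq\|$. Since $P_X\le\nu$, we have $\|Cq\|\ge1$ almost surely. Therefore
$$\|h\|_\nu^2\le4\,\mathbb E\frac{\|C(f-q)\|^2}{\|Cq\|}\le4\beta^2\le\frac14 .$$

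Put $D=\Gamma(u_0)-I$. Bessel's inequality gives $\|D\|_F\le\|h\|_\nu\le1/2$. Because $u_0$ and $v$ are unit vectors, $\operatorname{tr}D=-\|h\|_\nu^2/2$.

The eigenvalues $\lambda_i$ of $D$ satisfy $\sum_i|\lambda_i|^2\le\|D\|_F^2$, and $|\log(1+\lambda)-\lambda|\le|\lambda|^2$ for complex $|\lambda|\le1/2$. Hence
$$r(u_0)=-\sum_i\operatorname{Re}\log(1+\lambda_i)\le-\operatorname{tr}D+\|D\|_F^2\le\tfrac32\|h\|_\nu^2\le6\beta^2 .$$

The class $\mathcal F$ contains both $u_0$ and a reflection of it. Under the relabeling $TP$, one of them has risk $-|\det M_{TP}(u_0)|$. A minimizer $u$ thus has $r(u)\le r(u_0)$. The regret is the same under $P$ and $TP$, so Theorem 2 bounds the clean error by $7\sqrt{6K}\,\beta\le18\sqrt K\beta$. ∎

### A.5 Proof of Theorem 4

We use the Bernstein inequality of Pinelis [21], in the form of [22, Lemma 2]. Let $\xi$ take values in a Hilbert space, with $\|\xi\|\le R$ and $\mathbb E\|\xi\|^2\le\sigma^2$. With probability at least $1-2e^{-\tau}$, the mean of $N$ independent copies is within $2R\tau/N+\sqrt{2\sigma^2\tau/N}$ of $\mathbb E\xi$.

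Use Lemma 1 for the training law $P$, and align every network in $\mathcal F$. The alignment does not depend on the sample. Let $u^*$ attain $r^*=\min_{\mathcal F}r$, and set
$$\tau=\log\frac{2(|\mathcal F|+1)}{\delta},\qquad b=\sqrt{\tau/N},\qquad\eta=\frac{Kb}{\gamma(P)} .$$
The claimed bound exceeds $2$ unless $\eta\le1/20$ and $r^*\le1/18$, so we assume both. Since $\gamma(P)\le\min_k\pi_k\le1/K$, we also have $4b\le\eta$.

**Concentration.** Let $\hat M(u)$ be the sample average of $u(X)e_Y^\top$, and put $\Delta(u)=(\hat M(u)-M_P(u))C^\top$.

Apply the Bernstein inequality in Frobenius norm to $v(X)e_Y^\top$, with $R=\sigma=1$. Apply it also to $(u-v)(X)e_Y^\top$ for each $u\in\mathcal F$, with $R=2$ and $\sigma^2=2d(u)$. This variance bound follows from $P_X\le\nu$ and Lemma 2.

For any matrix $G$, we have $\|GC^\top\|_*\le\|G\|_F\|C\|_F\le\|G\|_F\,K/\gamma(P)$. So with probability at least $1-\delta$, for all $u\in\mathcal F$,
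$$\|\Delta(v)\|_*\le2\eta,\qquad\|\Delta(u)-\Delta(v)\|_*\le\eta^2+2\eta\sqrt{d(u)} .$$

**Removing the common fluctuation.** The matrix $S=I+\Delta(v)$ is invertible, with $\|S^{-1}\|_{\rm op}\le10/9$. We can write $\hat M(u)C^\top S^{-1}=\Gamma(u)+Z(u)$, where
$$Z(u)=\big[\Delta(u)-\Delta(v)-(\Gamma(u)-I)\Delta(v)\big]S^{-1}.$$
The concentration bounds and Lemma 2 give
$$\|Z(u)\|_*\le2\eta^2+6\eta\sqrt{d(u)}.\tag{9}$$
The factor $C^\top S^{-1}$ does not depend on $u$. Hence $\hat u$ maximizes $|\det(\Gamma(u)+Z(u))|$ over $\mathcal F$.

**The comparator.** Since $\|\Gamma(u^*)-I\|_{\rm op}\le\sqrt{2r^*}\le1/3$, the matrix $V=\Gamma(u^*)^{-1}Z(u^*)$ satisfies $\|V\|_*\le\frac32\|Z(u^*)\|_*\le\frac14$. The moduli of the eigenvalues of $V$ sum to at most $\|V\|_*$, so $|\det(I+V)|\ge1-\|V\|_*$. Using $\log(1-x)\ge-4x/3$ on $[0,1/4]$, we get
$$\log|\det(\Gamma(u^*)+Z(u^*))|\ge-r^*-2\|Z(u^*)\|_* .$$

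**The selected network.** Write $\hat d=d(\hat u)$. By (5),
$$\log|\det(\Gamma(\hat u)+Z(\hat u))|\le-\hat d+\|Z(\hat u)\|_* .$$
Combining the last two displays with (9) gives
$$\hat d\le r^*+6\eta^2+6\eta\sqrt{\hat d}+12\eta\sqrt{r^*}.$$
Thus $(\sqrt{\hat d}-3\eta)^2\le(\sqrt{r^*}+6\eta)^2$, and so $\sqrt{\hat d}\le\sqrt{r^*}+9\eta$. Appendix A.3 bounds the expected error by $7\sqrt{K\hat d}+3K/\sqrt n$, for every $P'$ and $n$. Substituting the bound on $\hat d$ proves the theorem. ∎

### A.6 Proof of Theorem 5

**Pointwise losses.** Let $a_k^t$ be the law of the observed label given true class $k$, defined also for $t=0$. Let $\bar a$ be the uniform distribution, which is the average of the $a_k^t$ for every $t$. The infima of the risk over functions of $\varphi_1$ and over functions of $\varphi_2$ are
$$V_1(t)=\frac{1-\varepsilon^2}{K}\sum_kH(a_k^t)+\varepsilon^2H(\bar a),\qquad V_2=\frac1K\sum_kH(a_k^0).$$

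For a paired class, $a_k^t$ approaches the midpoint of an edge of the simplex along that edge. A finite concave function is continuous in the interior of a segment, so
$$\lim_{t\to0}\big(V_1(t)-V_2\big)=\varepsilon^2\Big(H(\bar a)-\frac1K\sum_kH(a_k^0)\Big).$$
For $K\ge3$ the $a_k^0$ are not all equal, and strict concavity makes this limit positive. For small $t$, every network whose risk is less than $V_1(t)$ is therefore a function of $\varphi_2$.

Any read-out of such a network makes the same forecast $p$ on both classes $j,k$ of a pair. Since $\|p-e_j\|_1+\|p-e_k\|_1\ge2$, its clean error is at least $2\lfloor K/2\rfloor/K\ge2/3$.

**GenCE.** Write $\tilde Y$ for the observed label. The population GenCE risk is $-\mathbb E\log\big(p(\tilde Y\mid X)/s_{\tilde Y}\big)$, where $s_k=\mathbb E\,p(k\mid X)$. Apply the log-sum inequality class by class, as in [1]. The infimum over functions of a representation $\varphi$ is then attained at the posterior of $\tilde Y$ given $\varphi$. It equals the conditional entropy of $\tilde Y$ given $\varphi$, minus $\log K$. The preceding argument applies with $H$ equal to the Shannon entropy.

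**SphDet.** Here $\gamma(P)=\min_{\|\alpha\|=1}\|\alpha\|_1/K=1/K$, and $T_t$ is invertible for $t>0$. Let $f=e_{\varphi_1}$ when $\varphi_1\ne0$, and $f=\bar a$ otherwise. Then $\mathbb E\|f-q\|^2\le\varepsilon^2$, and every $Wf/\|Wf\|$ is a function of $\varphi_1$. Theorem 3 gives the bound $18K^{5/2}\varepsilon$. ∎
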